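# Predictive coding cannot reach its own optimum: Hardness of inference in the infinite width

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) minimizes an energy over its hidden states before each weight update. Under the maximal update parameterization ($\mu$P), this minimization changes the energy at large width $M$ only if the output precision is at least of order $M$. For linear networks it is solved in closed form. We prove that it is hard for deep tanh networks with Gaussian weights, at every weight variance that keeps the activations from vanishing with the depth $L$.

Over a range of output precisions of order $M$, the minimizer removes almost all of the feedforward energy, while an algorithm making fewer than $cM$ matrix–vector products removes almost none. This holds even if the algorithm has unlimited computation and knows all weight matrices but one. At every larger precision, the algorithm misses the minimum by a factor $\exp(\omega(\sqrt L))$. In the top layers, the exact PC update is nearly orthogonal on average to the backpropagation gradient. The energy gaps also hold for polynomials of degree up to $cM$ in the weights. Thus no width-independent number of inference steps, and no tensor program, computes exact PC in these networks.

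## 1 Introduction

Predictive coding replaces the backward pass of backpropagation (BP) with an inference phase. The hidden states move to a minimum of an energy, and each weight is then updated from the two layers it connects (Whittington & Bogacz, 2017). The advantages claimed for PC come from states that move substantially before any weight changes (Song et al., 2024).

Ishikawa et al. (2025) identified when such movement survives at large width. For linear networks under $\mu$P, an output precision $\gamma_L=\Theta(1)$ reduces PC to gradient descent. With $\gamma_L=\Theta(M)$, the states move by order one and the update keeps a Gauss–Newton-like preconditioner. They recommended the second scaling, and left open the construction of a tensor program that handles the inference phase.

This raises a prior question: in a nonlinear network at $\gamma_L=\Theta(M)$, can a local procedure find the state that defines the PC update? We show that for deep networks it cannot, already at random initialization. Our contributions are as follows.

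- We show that the output can be moved by order one at a hidden energy of $\chi^{-L}e^{O(\sqrt L)}$ per neuron, where $\chi>1$ is the mean squared gain of a layer (Theorem 4.1).
- We prove that finding any such state takes $\Omega(M)$ products with a single weight matrix (Theorem 4.2). This is optimal up to a constant. It gives an all-or-nothing gap in the energy, and it separates the exact PC update from both BP and the updates that local inference produces (Corollary 4.3).
- We extend the energy gap to noise-stable algorithms that see all the weights, including polynomials of degree linear in $M$ (Theorem 5.1).

## 2 Related Work

**Inference in PC:** For linear networks, the equilibrium energy and states are known (Innocenti et al., 2024; Ishikawa et al., 2025). Innocenti et al. (2026) proved that linear residual PC networks approach BP when the width far exceeds the depth. Slow inference has mainly been attributed to ill-conditioning (Innocenti et al., 2025). For small nudges, Forasassi et al. (2026) removed this obstacle and obtained a number of steps nearly linear in depth. These analyses concern quadratic energies. The obstacle found here comes from nonconvexity, and no preconditioning or momentum removes it.

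**Random deep networks:** The chaotic phase and the spreading of the Jacobian spectrum with depth are well known (Poole et al., 2016; Pennington et al., 2017). Our singular value estimate follows the volume-growth idea of Newman (1986). Steering a chaotic system by tiny perturbations goes back to Shinbrot et al. (1990). One gradient step flips the sign of a random network's output (Bartlett et al., 2021; Montanari & Wu, 2022), which in our normalization is a change of order $M^{-1/2}$. Inverting a network is NP-hard in the worst case (Lei et al., 2019) and tractable for random expanding architectures (Hand & Voroninski, 2018). Benedetti et al. (2025) study the hardness of collisions in a single layer. We know of no earlier average-case hardness theorem for PC inference.

**Lower bounds:** Matrix–vector lower bounds are known for linear algebra problems (Simchowitz et al., 2018; Braverman et al., 2020). We use the standard Gaussian conditioning argument (Bayati & Montanari, 2011). Theorem 5.1 uses the overlap gap method (Gamarnik & Sudan, 2014), in the sequential form of Wein (2022), with the positive-correlation idea of Huang & Sellke (2025). The new ingredients are two geometric facts about deep networks (Propositions B.1 and B.2) and the counting argument that turns them into a query bound.

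## 3 Preliminaries

### 3.1 Predictive Coding under $\mu$P

For $z,z'\in\mathbb R^M$, write $\langle z,z'\rangle=z^\top z'/M$ and $|z|=\langle z,z\rangle^{1/2}$. Distances and balls refer to $|\cdot|$. For matrices, $\|\cdot\|$ is the operator norm.

Let $\phi=\tanh$, fix $\sigma>1$, and take an input $x\in\mathbb R^d$ with $\|x\|^2=d$ and a label $y\in\mathbb R$. The weights are independent and follow $\mu$P (Yang & Hu, 2021):
$$
(W_1)_{ij}\sim\mathcal N(0,\sigma^2/d),\qquad (W_l)_{ij}\sim\mathcal N(0,\sigma^2/M)\ \ (1<l<L),\qquad W_L=a^\top/M,\quad a\sim\mathcal N(0,I).
$$
A *state* is $v=(v_1,\dots,v_{L-1})$ with $v_l\in\mathbb R^M$. Its errors are $e_1=v_1-W_1x$ and $e_l=v_l-W_l\phi(v_{l-1})$, and its output is $f(v)=\langle a,\phi(v_{L-1})\rangle$. With unit hidden precisions and output precision $\gamma_L=\gamma'M$, the energy is
$$
\mathcal F(v)=\frac M2\Big[\mathcal E(v)+\gamma'\,(y-f(v))^2\Big],\qquad \mathcal E(v)=\sum_{l<L}|e_l|^2 .
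$$
The feedforward state $u$ has $\mathcal E(u)=0$, and we put $\mathcal F_0=\mathcal F(u)$. The PC update at a state $v$ is $-\nabla_W\mathcal F(v)$. We call it *exact* if $v$ minimizes $\mathcal F$.

Throughout, "w.h.p." means with probability tending to one as $M\to\infty$ at fixed $L$.

Two neighboring problems are easy. For linear activations, Theorem 4.2 of Ishikawa et al. (2025) gives the minimizer in three passes through the network. For $\gamma_L=o(M)$, the feedforward state is already nearly optimal. Indeed, w.h.p. $|f(v)-f(u)|^2\le B\,\mathcal E(v)$ for all $v$, with $B=B(\sigma,L)$, so $\min\mathcal F\ge\mathcal F_0/(1+B\gamma')$.

### 3.2 Signal Propagation

Let $g$ denote a standard Gaussian scalar or vector, and set $\Phi(q)=(\mathbb E\,\phi(\sigma qg)^2)^{1/2}$. Since $0<z\phi'(z)/\phi(z)<1$ for $z\ne0$, we have $0<q\Phi'(q)/\Phi(q)<1$. On $(0,1]$, the ratio $\Phi(q)/q$ therefore decreases from $\sigma$ to $\Phi(1)<1$, and $\Phi$ has a unique positive fixed point $q_*<1$. For $\sigma\le1$ there is no such point, and the activations vanish with depth.

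In orthonormal Hermite polynomials, write
$$
\phi(\sigma qg)=\Phi(q)\sum_{p\text{ odd}}\hat\phi_p(q)H_p(g),\qquad \sum_p\hat\phi_p(q)^2=1,\qquad \hat\phi_1(q)^2<1. \tag{1}
$$
The mean squared gain is
$$
\chi=\sigma^2\,\mathbb E\,\phi'(\sigma q_*g)^2=\sum_p p\,\hat\phi_p(q_*)^2>1 .
$$

**Definition 3.1.** A state is *$K$-cheap* if $\mathcal E(v)\le\chi^{-L}e^{K\sqrt L}$. It is a *$(K,\eta)$-solution* if it is $K$-cheap and $|f(v)|\ge\eta$.

### 3.3 Inference Algorithms

**Definition 3.2.** A *$T$-query algorithm at layer $\ell$* receives $x$, $y$, a random seed, and all weights except $W_\ell$. It adaptively requests at most $T$ exact products $W_\ell z$ or $W_\ell^\top z$ and then outputs a state. Its computation is otherwise unrestricted.

A step of sequential or synchronous inference uses $O(1)$ queries, whatever the initialization, step sizes, momentum or noise. So does a BP pass, and so does any tensor program of fixed length.

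## 4 Hardness of Local Inference

All constants may depend on $\sigma$.

### 4.1 Existence of Low-Energy States

**Theorem 4.1.** There are $y_0\in(0,1/2]$ and $K_0>0$ such that, for all large $L$, w.h.p. every $y\in[-y_0,y_0]$ is the output of a $K_0$-cheap state.

*Rough sketch of the proof.* Perturb the first layer in $e^M$ random directions. Chaos separates all pairs simultaneously, at a cost $e^{O(\sqrt L)}$ relative to the typical rate. Among $e^M$ separated vectors, one correlates with the readout. Section C.1 gives the proof.

### 4.2 Lower Bound on the Number of Inference Steps

**Theorem 4.2.** Fix $K>0$ and $\eta\in(0,1)$. For every sufficiently large $k$, there are $c>0$ and $L_0$ with the following property. Let $L\ge L_0$ and $\ell=L-k$, and let $v$ be the output of any $cM$-query algorithm at layer $\ell$. Then w.h.p.:

1. $v$ is not a $(K,\eta)$-solution.
2. If $v$ is $K$-cheap, then every $(K,\eta)$-solution $v'$ satisfies
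$$
\frac1k\sum_{l=\ell}^{L-1}\cos^2\big(\phi(v_l),\phi(v'_l)\big)\le\eta .
$$

The constant $c$ does not depend on $L$. The order $M$ is optimal, since $M$ queries reveal $W_\ell$.

*Rough sketch of the proof.* The singular values of a deep Jacobian are so spread out that cheap states can use only a fraction $O(L^{-1/2})$ of the directions. Their activities at layer $\ell-1$ thus form a set that is exponentially large but locally thin (Proposition B.1). Only a tiny part of it lies near the span of the queries.

Until the span comes near a point $h$ of this set, $W_\ell h$ contains fresh Gaussian noise. The top layers turn such noise into an output near zero, whatever its mean (Proposition B.2). So each point that the algorithm approaches is exponentially unlikely to be a solution, and it approaches too few. Section C.2 gives the proof.

### 4.3 Consequences for the Energy and the Weight Update

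**Corollary 4.3.** Fix $0<|y|\le y_0$, $K>K_0$ and $\alpha\in(0,1)$. For every large $k$ there is $c>0$ such that, for all large $L$, the output $v$ of any $cM$-query algorithm at layer $L-k$ satisfies the following w.h.p.

(a) If $\gamma'=\chi^{-L}e^{K\sqrt L}$, then
$$
\min\mathcal F\le\alpha\,\mathcal F_0\qquad\text{and}\qquad \mathcal F(v)\ge(1-\alpha)\,\mathcal F_0 .
$$

(b) If $\gamma'\ge\chi^{-L}e^{K\sqrt L}$, for example if $\gamma_L=M$, then
$$
\mathcal F(v)\ge\tfrac12\,y^2\,e^{(K-K_0)\sqrt L}\,\min\mathcal F .
$$

(c) For $\gamma'$ as in (b), the squared cosine between an exact PC update and the BP gradient, averaged over the top $k$ weight matrices, is at most $\alpha$. The same holds with the PC update at $v$ in place of BP, provided $v$ is $K$-cheap. In case (a), this proviso follows from $\mathcal F(v)\le\mathcal F_0$.

*Proof.* Apply Theorem 4.2 with $\eta=\alpha|y|/4$. Either $v$ is not $K$-cheap or $|f(v)|<\eta$. In both cases,
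$$
\mathcal F(v)\ge\tfrac M2\,\chi^{-L}e^{K\sqrt L}\,y^2(1-\alpha/2).
$$
Theorem 4.1 gives $\min\mathcal F\le\frac M2\chi^{-L}e^{K_0\sqrt L}$. Also $f(u)\to0$ in probability, so $\mathcal F_0=\frac M2\gamma'(y^2+o(1))$. This proves (a), (b) and the last sentence of (c).

Any minimizer $v^*$ is $K_0$-cheap and has $(y-f(v^*))^2\le e^{-(K-K_0)\sqrt L}$. Hence it is a $(K,\eta)$-solution. The update of $W_{l+1}$ at $v$ is an outer product with right factor $\phi(v_l)^\top$. The squared cosine of two updates is therefore at most that of their right factors, and part 2 of Theorem 4.2 applies. For BP the right factors are those of $u$, which is $K$-cheap and takes one query to compute. ∎

The scale $\chi^{-L}$ has a direct meaning. The nonlinear analogue of the preconditioner in Ishikawa et al. (2025) is $C_\gamma=\gamma_L\sum_l\|\nabla_{u_l}f\|^2$, whose mean-field size is $\gamma'\chi^L$. Case (a) thus lies on the Gauss–Newton side $C_\gamma\gg1$ of their interpolation, where the hidden layers should absorb the output error. At the minimizer they do, but local inference cannot get there.

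## 5 Hardness for Stable Algorithms

We now let the algorithm see $W_\ell$ in full. Call it *$D$-stable at layer $\ell$* if, for every value of the seed and the other weights, the map $\mathcal A:W_\ell\mapsto\phi(v_{\ell-1})$ satisfies
$$
\mathbb E\,|\mathcal A(W)-\mathcal A(W')|^2\le D(1-\vartheta)\qquad(0\le\vartheta\le1).
$$
Here $W,W'$ are jointly Gaussian copies of $W_\ell$ with entrywise correlation $\vartheta$. If $v_{\ell-1}$ is a polynomial of degree $D$ in $W_\ell$ with $\mathbb E_{W_\ell}|v_{\ell-1}|^2\le B$, its Hermite expansion shows that the algorithm is $2BD$-stable.

**Theorem 5.1.** Fix $K>0$ and $\eta,\pi\in(0,1)$. For every large $k$ there is $c>0$ such that, for all large $L$, any $cM$-stable algorithm at layer $L-k$ outputs a $(K,\eta)$-solution with probability at most $\pi+o(1)$.

Section C.3 gives the proof. Parts (a) and (b) of Corollary 4.3 therefore hold for these algorithms with probability at least $1-\pi-o(1)$. Under the usual low-degree heuristic, this is evidence, though not proof, that exact inference takes time nearly exponential in $M$.

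## 6 Conclusion

The scaling $\gamma_L=\Theta(M)$ is the first at which inference lowers the energy of a wide network by a constant fraction. We have shown that it is also where exact inference becomes hard. In deep tanh networks, PC defined by energy minimization and PC run by local dynamics are different learning rules. A tensor program can describe finitely many inference steps, but it cannot compute the minimizer.

**Limitation and future direction.** Our results concern bias-free tanh networks at initialization. The required depth is large and has not been optimized. The results do not say that truncated inference learns poorly, and they do not conflict with hyperparameter transfer observed in shallow networks. At $\gamma_L=M$ we prove a large ratio of energies, not the all-or-nothing gap. It remains open whether that ratio is exponential in $L$, and whether a gap occurs in ReLU or residual networks.

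## References

- P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. *NeurIPS*, 2021.
- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- M. Benedetti et al. Are neural networks collision resistant? arXiv:2509.20262, 2025.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- M. Forasassi, C. Qi, T. Salvatori. Scaling predictive coding to large language models. arXiv:2612.49276, 2026.
- D. Gamarnik, M. Sudan. Limits of local algorithms over sparse random graphs. *ITCS*, 2014.
- P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. *COLT*, 2018.
- B. Huang, M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025.
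- F. Innocenti, E. M. Achour, R. Singh, C. Buckley. Only strict saddles in the energy landscape of predictive coding networks? *NeurIPS*, 2024.
- F. Innocenti, E. M. Achour, C. Buckley. $\mu$PC: Scaling predictive coding to 100+ layer networks. *NeurIPS*, 2025.
- F. Innocenti, E. M. Achour, R. Bogacz. On the infinite width and depth limits of predictive coding networks. arXiv:2602.07697, 2026.
- S. Ishikawa, R. Yokota, R. Karakida. Local loss optimization in the infinite width: Stable parameterization of predictive coding networks and target propagation. *ICLR*, 2025.
- Q. Lei, A. Jalal, I. Dhillon, A. Dimakis. Inverting deep generative models, one layer at a time. *NeurIPS*, 2019.
- A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.
- C. Newman. The distribution of Lyapunov exponents: Exact results for random matrices. *Commun. Math. Phys.*, 1986.
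- J. Pennington, S. Schoenholz, S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry. *NeurIPS*, 2017.
- B. Poole et al. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.
- T. Shinbrot, E. Ott, C. Grebogi, J. Yorke. Using chaos to direct trajectories to targets. *Phys. Rev. Lett.*, 1990.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- Y. Song et al. Inferring neural activity before plasticity as a foundation for learning beyond backpropagation. *Nature Neuroscience*, 2024.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- A. Wein. Optimal low-degree hardness of maximum independent set. *Math. Stat. Learn.*, 2022.
- J. Whittington, R. Bogacz. An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. *Neural Computation*, 2017.
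- G. Yang, E. Hu. Feature learning in infinite-width neural networks. *ICML*, 2021.

# Appendices

## A Orbits of Random Layers

### A.1 Conventions

The width $M$ is taken large after all other parameters are fixed. Besides the Hoeffding and Bernstein inequalities, we use the following standard facts (see Vershynin, 2018).

- **(F1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. An $n\times n'$ standard Gaussian matrix has expected norm at most $\sqrt n+\sqrt{n'}$. In particular, a square hidden matrix has $\|W_l\|\le3\sigma$ with probability at least $1-e^{-M/2}$.
- **(F2)** If $X\in\mathbb R^M$ has i.i.d. coordinates, with sub-Gaussian norm bounded above and second moment bounded below, then $\mathbb P(\,||X|-(\mathbb EX_1^2)^{1/2}|\ge t)\le2e^{-cMt^2}$ for all $t\ge0$.
- **(F3)** If $X_1,\dots,X_N$ are centered and jointly Gaussian with $\mathbb E(X_i-X_j)^2\ge s^2$ for $i\ne j$, then $\mathbb E\max_iX_i\ge cs\sqrt{\log N}$.
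- **(F4)** A $t$-separated subset of an $n$-dimensional ball of radius $\rho$ has at most $(1+2\rho/t)^n$ points.

Since $0<\phi'\le1$ and $|\phi''|\le1$, all real $m,z$ satisfy
$$
|\phi(m+z)-\phi(m)-\phi'(m)z|\le\min(|z|,z^2). \tag{S.1}
$$

In this appendix, $W_1,\dots,W_n$ are independent $M\times M$ matrices with $\mathcal N(0,\sigma^2/M)$ entries. The *orbit* of a fixed $h_0$ is $h_j=\phi(W_jh_{j-1})$. Put
$$
D_j=\operatorname{diag}\phi'(W_jh_{j-1}),\qquad J_{i\to j}=D_jW_j\cdots D_{i+1}W_{i+1},\qquad J_{j\to j}=I .
$$

### A.2 Separation of Two Orbits

**Lemma A.1.** For all $B,R\ge1$ there is $b\in(0,1)$ such that, for all $|m|\le B$, $0<s\le B$ and $\xi\in\mathbb R^M$,
$$
\mathbb P\big(\operatorname{dist}(\phi(m+sg),\mathbb R\xi)\le bs\big)\le e^{-RM}.
$$

*Proof.* Choose $B'\ge1$ with $\mathbb P(|g|>B')\le e^{-(R+1)M}$. If $|g|\le B'$, then $\phi(m+sg)$ is within $B's$ of $\phi(m)$. On the event in question it is then within $2bs$ of one of $O(B'/b)$ fixed points $z$ of the line.

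By Markov's inequality, at least $M/4$ coordinates satisfy all three of
$$
|m_i|\le2B,\qquad |g_i|\le2B',\qquad |\phi(m_i+sg_i)-z_i|\le4bs .
$$
These conditions confine $g_i$ to an interval of length at most $8b/\phi'(2B+2BB')$. The probability is thus at most $O(B'/b)\,2^M(C'b)^{M/4}$, with $C'$ independent of $b$. Take $b$ small. ∎

**Lemma A.2.** For all $R\ge1$ and $\nu\in(0,1)$ there is $A\ge1$, independent of $n$, with the following property. Let $\nu\le|h_0|,|h_0'|\le1$, and put $w_j=\operatorname{dist}(h_j',\mathbb Rh_j)$. With probability at least $1-e^{-RM}$, for all $j\le n$:

(a) $|h_j|,|h_j'|\ge1/A$;

(b) $w_j\ge A^{-1}\min\{1,\ \chi^{j/2}e^{-A\sqrt j}\,w_0\}$;

(c) if $w_0\ge\nu$, then $w_j\ge1/A$ and $\sum_{i\le n}\cos^2(h_i,h_i')\le A$;

(d) $\|J_{0\to j}\|\le\chi^{j/2}e^{A\sqrt j}$.

*Proof.* The constants $A_0,A_1,\dots$ depend on $R,\nu,\sigma$, while $C,c$ depend only on $\sigma$. In step $j\to j+1$ we meet finitely many deviations, each satisfying
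$$
\mathbb P(\Delta\ge t\mid W_1,\dots,W_j)\le Ce^{-cMt^2}.
$$
Let $\Delta_j$ be their maximum. The conditional expectation of $e^{cM\Delta_j^2/2}$ is bounded, so Markov's inequality gives
$$
\sum_{j<n}\Delta_j^2\le A_0 \tag{S.2}
$$
outside an event of probability $e^{-(R+1)M}$. We also use Lemma A.1 in each layer, with exponent $R+1$.

**Part (a).** Put $x_j=\log(|h_j|/q_*)$ and $\Psi(x)=\log(\Phi(q_*e^x)/q_*)$. Then
$$
x_{j+1}=\Psi(x_j)+\xi_j,\qquad e^{\xi_j}=|h_{j+1}|/\Phi(|h_j|).
$$
By (F2), $|e^{\xi_j}-1|\le\Delta_j$. The constants are uniform because $\Phi(q)/q\ge\Phi(1)$. By Lemma A.1, $e^{\xi_j}\ge b$. Hence $\sum_j\xi_j^2\le A_1$.

The map $\Psi$ is increasing, and there is $c_0>0$ with $\Psi(x)\ge x+c_0$ for $x\le-1$. Let $\underline x=\min(-1,x_0)$, and let $i\le j$ be the last index with $x_i\ge\underline x$. By Cauchy–Schwarz,
$$
x_j\ge\underline x+c_0(j-i)-\sqrt{A_1(j-i)}\ge\underline x-A_1/(4c_0).
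$$
This proves (a). On the resulting compact range, $\Psi$ is a strict contraction fixing $0$. Therefore $\sum_jx_j^2\le A_2$, and likewise for $x_j'=\log(|h_j'|/q_*)$.

**Part (b).** We may assume $w_0>0$. Decompose $h_j'$ along $h_j$ and orthogonally to it. This gives $W_{j+1}h_j'=m+\sigma w_jg$, where $m$ is a multiple of $W_{j+1}h_j$ and $g$ is independent of $W_{j+1}h_j$. The coordinates of $m$ have variance $\sigma^2(|h_j'|^2-w_j^2)$. By (S.1),
$$
h_{j+1}'=\phi(m)+\sigma w_j\big(\phi'(m)\circ g+\psi\big),\qquad|\psi_i|\le\min(|g_i|,\sigma w_jg_i^2).
$$
We use three estimates.

- The bound on $|\psi_i|$ is 2-Lipschitz in $g_i$, so (F1) gives $|\psi|\le Cw_j+\Delta_j$.
- By (F2), $\sigma|\phi'(m)\circ g|\ge\sqrt\chi-C(|x_j'|+w_j)-\Delta_j$.
- Given $W_{j+1}h_j$, the vector $\phi'(m)\circ g$ is Gaussian with covariance at most $I$. Its projection on $\operatorname{span}(h_{j+1},\phi(m))$ thus has norm at most $\Delta_j$.

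Hence $w_{j+1}/w_j\ge\sqrt\chi-C(|x_j'|+\Delta_j+w_j)$. Outside an event of probability $e^{-(R+1)M}$, the norm $|m|$ is bounded, and Lemma A.1 also gives $w_{j+1}/w_j\ge b$. Combining the two bounds,
$$
w_{j+1}\ge\sqrt\chi\,\exp\big[-A_3(|x_j'|+\Delta_j+w_j)\big]\,w_j. \tag{S.3}
$$
Over any $s$ consecutive layers, the terms $A_3(|x_j'|+\Delta_j)$ sum to at most $A_4\sqrt s$.

Put $\bar w=(\log\chi)/(4A_3)$. Let $i\le j$ be the last index with $w_i\ge\bar w$, or $i=0$ if there is none. For $i<t\le j$, (S.3) gives
$$
\bar w>w_j\ge\chi^{(j-t)/4}e^{-A_4\sqrt{j-t}}\,w_t .
$$
Thus $\sum_{i\le t<j}w_t\le A_5$. A second use of (S.3) gives
$$
w_j\ge e^{-A_3A_5}\,\chi^{(j-i)/2}e^{-A_4\sqrt{j-i}}\,w_i .
$$
If $w_i\ge\bar w$, the right side is bounded below by a constant. Otherwise $i=0$. Both cases give (b).

**Part (c).** By (b), $w_j$ is bounded below by a constant. Let $c_j=\cos(h_j,h_j')$, so that $1-c_j^2\ge w_j^2$. By (1), Hoeffding's inequality and (a),
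$$
|c_{j+1}|\le\Big|\sum_p\hat\phi_p(|h_j|)\,\hat\phi_p(|h_j'|)\,c_j^p\Big|+A_6\Delta_j\le(1-\beta_0w_j^2)\,|c_j|+A_6\Delta_j .
$$
Here $\beta_0>0$ is the minimum of $1-\hat\phi_1(q)^2$ over the norms allowed by (a). This is a strict contraction with square-summable forcing, so $\sum_jc_j^2$ is bounded.

**Part (d).** Fix $\zeta_0$ and put $\zeta_j=J_{0\to j}\zeta_0$. Then $|\zeta_{j+1}|=\sigma|\zeta_j|\,|\phi'(z)\circ g|$, where $z=W_{j+1}h_j$ and the pairs $(z_i,g_i)$ are i.i.d. Gaussian, possibly correlated.

The function $\mathbb E[g_i^2\mid z_i]$ is nondecreasing in $|z_i|$, while $\phi'(z_i)^2$ is decreasing. So $\mathbb E\,\phi'(z_i)^2g_i^2\le\mathbb E\,\phi'(z_i)^2$, and (F2) gives
$$
|\zeta_{j+1}|\le(\sqrt\chi+C|x_j|+\Delta_j)\,|\zeta_j| .
$$
Hence $|\zeta_j|\le\chi^{j/2}e^{A_7\sqrt j}|\zeta_0|$. Apply this with $R+2$ in place of $R$ to a $1/2$-net of the unit sphere, which has at most $5^M$ points. ∎

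### A.3 Stability under Errors in Every Layer

An *$r$-pseudo-orbit from $h_0$* is a sequence with $|\tilde h_0-h_0|\le r$ and $|\tilde h_j-\phi(W_j\tilde h_{j-1})|\le r$. Put $d_j=\tilde h_j-h_j$ and $z_j=W_jd_{j-1}$. Then
$$
d_j=D_jz_j+\psi_j+\tilde e_j=\sum_{i\le j}J_{i\to j}(\psi_i+\tilde e_i), \tag{S.4}
$$
where $|\tilde e_i|\le r$ and $\psi_0=0$. By (S.1), each coordinate of $\psi_i$ is bounded by both the absolute value and the square of the same coordinate of $z_i$.

**Lemma A.3.** For every $\nu\in(0,1)$ there is $A$, and for every $n\ge1$ there is $c_n>0$, with the following property. If $\nu\le|h_0|\le1$, then with probability at least $1-e^{-c_nM}$,
$$
\|W_j\|\le3\sigma,\qquad\|J_{i\to j}\|\le e^{A\sqrt n}\chi^{(j-i)/2},\qquad|d_j|\le e^{A\sqrt n}\chi^{j/2}r
$$
for all $i\le j\le n$, all $r>0$ and all $r$-pseudo-orbits from $h_0$.

*Proof.* Apply Lemma A.2(a), and then Lemma A.2(d) conditionally from each $h_i$. This gives $\|J_{i\to j}\|\le\Omega\chi^{(j-i)/2}$ with $\Omega=e^{A_1\sqrt n}$. Enlarge $A_1$ so that $\Omega\ge\max(n+1,5\sigma)$, and set $\tau=\Omega^{-12}$.

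Let $P_S$ project on the coordinates in $S$. With probability at least $1-n^2e^{-\tau M/2}$,
$$
\|P_{S'}W_jJ_{i\to j-1}P_S\|\le5\sigma\sqrt\tau\,\|J_{i\to j-1}\|\qquad(i<j,\ \ \#S,\#S'\le\tau^2M). \tag{S.5}
$$
Indeed, $W_j$ is independent of $J_{i\to j-1}P_S$, whose range has dimension at most $\tau^2M$. By (F1), one pair of sets fails with probability at most $e^{-9\tau M/2}$. There are at most $e^{4\tau M}$ pairs.

Put $r_j=\chi^{j/2}r$, and let $S_j$ be the set of coordinates where $z_j$ exceeds $\tau$ in absolute value. As long as $r_j\le\Omega^{-32}$, we show by induction that
$$
|d_j|\le\Omega^7r_j,\qquad|P_{S_j}z_j|\le\Omega^4r_j ,
$$
with $z_0=0$. The hypothesis before $j$ gives $|z_i|\le\Omega^8r_i\le\tau^2$ for $i\le j$. Hence $\#S_i\le\tau^2M$. The part of $\psi_i$ outside $S_i$ has norm at most $\tau|z_i|\le r_i$, and the part on $S_i$ has norm at most $|P_{S_i}z_i|$. By (S.4) and (S.5),
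$$
|P_{S_j}z_j|\le n\,(2\Omega^2+\sqrt\tau\,\Omega^6)\,r_j\le\Omega^4r_j,\qquad|d_j|\le(n+1)\,\Omega\,(2+\Omega^4)\,r_j\le\Omega^7r_j .
$$
If instead $r_j>\Omega^{-32}$, then $|d_j|\le2+r\le3\Omega^{32}r_j$. ∎

## B Geometry of Cheap States

We return to the network of Section 3. Write
$$
h_l=\phi(u_l),\qquad\ell=L-k,\qquad r=\chi^{-L/2}e^{K\sqrt L/2}.
$$
Since $\phi$ is 1-Lipschitz, the activities $\tilde h_l=\phi(v_l)$ of a $K$-cheap state form an $r$-pseudo-orbit from $h_1$. By the law of large numbers, $|h_l|$ converges in probability to the $l$-th iterate of $\Phi$ at $1$. These iterates converge geometrically to $q_*$.

### B.1 The Reachable Set Is Thin

**Proposition B.1.** For every $K$ there are $C_*\ge1$ and $\varepsilon\in(0,1)$ with the following property. For all $k\ge1$, $\delta>0$ and sufficiently large $L$, w.h.p. there is a set $\mathcal S$, determined by $W_1,\dots,W_{\ell-1}$, such that:

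(a) $\#\mathcal S\le e^{C_*M}$, and $\varepsilon<|h|\le1$ for $h\in\mathcal S$;

(b) for every subspace $U$, at most $(3/\varepsilon)^{\dim U}e^{\delta M}$ points of $\mathcal S$ are within $\varepsilon$ of $U$;

(c) every $r$-pseudo-orbit from $h_1$ has $\tilde h_{\ell-1}$ within $\delta$ of $\mathcal S$.

It is essential that $C_*$ and $\varepsilon$ do not depend on $k$ or $\delta$.

*Proof.* Put $n=\lceil K_2\sqrt L\rceil$, $l_0=\lfloor L/2\rfloor$ and $l_1=L-n$, with $K_2$ chosen below. By Lemma A.3, there is $K_1=K_1(K)$ such that w.h.p., for all $r$-pseudo-orbits and $i\le l\le l_1$,
$$
|d_l|,\,|z_l|\le\chi^{(l-L)/2}e^{K_1\sqrt L},\qquad\|J_{i\to l}\|\le\chi^{(l-i)/2}e^{K_1\sqrt L}. \tag{S.6}
$$
Set $\omega=\chi^{-n/2}$ and $\rho=\omega e^{K_1\sqrt L}$. Choose $K_2$ so that $\sqrt\omega\le e^{-(3K_1+2)\sqrt L}$, and put $K_3=12(K_1+2)$.

**Step 1: singular values.** Condition on the forward pass. Each $W_l$ is then conditioned only on the product $W_lh_{l-1}$. It can be coupled to a fresh Gaussian matrix $\tilde W_l$, independent of the forward pass and of the other $\tilde W_i$, so that $W_l-\tilde W_l$ has rank at most one. Let $\tilde J$ be $J_{l_0\to l_1}$ with each $W_l$ replaced by $\tilde W_l$ and each $D_l$ unchanged. The two matrices differ by rank at most $L$.

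Let $\wedge^jX$ be the matrix of $j\times j$ minors of $X$. Distinct minors of $\tilde W_l$ are uncorrelated and have second moment $j!(\sigma^2/M)^j$. By Cauchy–Binet, for fixed $Y$,
$$
\mathbb E\,\|\wedge^j(D_l\tilde W_lY)\|_F^2=j!\,(\sigma^2/M)^j\,\|\wedge^jD_l\|_F^2\,\|\wedge^jY\|_F^2\le\chi_l^j\,e^{-j(j-1)/(2M)}\,\|\wedge^jY\|_F^2 ,
$$
where $\chi_l=\sigma^2\operatorname{tr}(D_l^2)/M$. The last step uses Maclaurin's inequality $\|\wedge^jD_l\|_F^2\le\binom Mj(\operatorname{tr}D_l^2/M)^j$.

For large $L$, w.h.p. $\prod_{l_0<l\le l_1}\chi_l\le2\chi^{l_1-l_0}$. The $j$-th largest singular value satisfies $s_j(\tilde J)^{2j}\le\|\wedge^j\tilde J\|_F^2$, and $\|\wedge^jI\|_F^2\le(eM/j)^j$. By Markov's inequality, with conditional probability at least $1-e^{-j}$,
$$
s_j(\tilde J)^2\le2e^2\,(M/j)\,\chi^{l_1-l_0}\exp\big[-(l_1-l_0)(j-1)/(2M)\big].
$$
Take $j=\lceil K_3M/\sqrt L\rceil+1$ and use $l_1-l_0\ge L/3$. Then w.h.p.
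$$
s_{j+L}(J_{l_0\to l_1})\le4L^{1/4}\chi^{(l_1-l_0)/2}e^{-(K_1+2)\sqrt L}. \tag{S.7}
$$

**Step 2: low dimension at layer $l_1$.** For $i\le l_1$, split $\psi_i=\psi_i'+\psi_i''$. Here $\psi_i'$ is the part on the coordinates where $z_i$ exceeds $\sqrt\rho$ in absolute value. By (S.6), it has at most $\rho M$ nonzero coordinates, and $|\psi_i''|\le\rho^{3/2}\chi^{(i-l_1)/2}$. As in (S.4),
$$
d_{l_1}=J_{l_0\to l_1}d_{l_0}+\sum_{l_0<i\le l_1}J_{i\to l_1}(\psi_i'+\psi_i''+\tilde e_i).
$$
The terms are controlled as follows.

- By (S.6) and (S.7), the first term is within $4L^{1/4}\omega e^{-2\sqrt L}$ of the span of the top $j+L$ left singular vectors.
- The $\psi_i''$ contribute at most $Le^{K_1\sqrt L}\rho^{3/2}\le L\omega e^{-2\sqrt L}$.
- The $\tilde e_i$ contribute at most $\chi^{-L/4}e^{O(\sqrt L)}$.
- Once the supports of the $\psi_i'$ are chosen, their contribution lies in a fixed subspace of dimension at most $L\rho M$. There are at most $\exp(L\rho\log(e/\rho)M)$ choices.

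Since $\rho\le e^{-\sqrt L}$, we obtain for large $L$ a family of at most $e^{M/\sqrt L}$ subspaces, each of dimension at most $2K_3M/\sqrt L$. Every possible $d_{l_1}$ is within $\omega e^{-\sqrt L}$ of one of them.

**Step 3: the set $\mathcal S$.** Put $\beta=\min(1,\delta/(8K_3))$ and $t=\omega e^{-\beta\sqrt L}$. In each subspace, take a maximal $t$-separated subset of the ball of radius $\rho$, and translate it by $h_{l_1}$. Let $\mathcal Z$ be the union of these sets. Every possible $\tilde h_{l_1}$ is within $2t$ of $\mathcal Z$. By (F4),
$$
\#\mathcal Z\le e^{C_*M},\qquad C_*=1+2K_3(K_1+2).
$$
For large $L$, w.h.p. the points of $\mathcal Z$ have norms in $[q_*/2,1]$.

Condition on $W_1,\dots,W_{l_1}$. Let $G(\zeta)$ be the value at layer $\ell-1$ of the orbit that starts from $\zeta$ at layer $l_1$, and set $\mathcal S=G(\mathcal Z)$. Apply Lemma A.2 with $R=2C_*+1$ to all pairs in $\mathcal Z$. Its constant $A$ depends only on $K$ and $\sigma$. With $\varepsilon=1/(5A)$, we get (a).

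**Step 4: proof of (b).** Suppose $G(\zeta)$ and $G(\zeta')$ lie in one ball of radius $2\varepsilon$. Their distance is below $1/A$. Lemma A.2(b), over $n-k-1$ layers, gives
$$
\operatorname{dist}(\zeta',\mathbb R\zeta)\le t':=\omega\,\chi^{(k+1)/2}e^{A\sqrt n}.
$$
For fixed $\zeta$, all such $\zeta'$ lie in $O(1/t')$ balls of radius $2t'$. Since $\sqrt n=O(L^{1/4})$, we have $1+4t'/t\le e^{2\beta\sqrt L}$ for large $L$. By (F4), the number of these $\zeta'$ is at most
$$
O(1/t')\,e^{M/\sqrt L}\,e^{4K_3\beta M}\le e^{\delta M}.
$$
Finally, the points of norm at most $1$ within $\varepsilon$ of $U$ are covered by $(3/\varepsilon)^{\dim U}$ balls of radius $2\varepsilon$.

**Step 5: proof of (c).** Let $A'$ be the constant of Lemma A.3 for $\nu=1/A$. Choose a block length $m$, independent of $L$, with $A'n/\sqrt m\le\beta\sqrt L/2$. Divide the layers from $l_1+1$ to $\ell-1$ into blocks of length $m$, leaving fewer than $m$ over.

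Call a block *bad* for $\zeta$ if the orbit of $\zeta$ enters it with norm at least $1/A$ and the conclusion of Lemma A.3 fails there. Given the earlier layers, this has probability at most $e^{-c_mM}$. Put $N=\lceil(C_*+1)/c_m\rceil$. The probability that some $\zeta\in\mathcal Z$ has $N$ bad blocks is at most $2^ne^{-M}$.

Now compare a pseudo-orbit with the orbit of a point $\zeta\in\mathcal Z$ within $2t$ of $\tilde h_{l_1}$. Note that $r\le2t$. A good block multiplies the bound on their distance by $e^{A'\sqrt m}\chi^{m/2}$. Any other layer multiplies it by at most $4\sigma$, since w.h.p. all $\|W_l\|\le3\sigma$. The final distance is at most
$$
2t\,\chi^{n/2}e^{\beta\sqrt L/2}(4\sigma)^{m(N+1)}=2e^{-\beta\sqrt L/2}(4\sigma)^{m(N+1)},
$$
which is below $\delta$ for large $L$. ∎

### B.2 The Top Layers Erase Every Noisy Input

Let $G_k(z)$ be the activity at layer $L-1$ obtained by a forward pass from the pre-activation $z$ at layer $\ell$. Put $f_k(z)=\langle a,G_k(z)\rangle$. These maps depend only on $W_{\ell+1},\dots,W_L$.

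**Proposition B.2.** For all $\varepsilon,\eta\in(0,1)$ there are $k_0$ and $\delta_0>0$ such that, for each $k\ge k_0$, w.h.p.
$$
\mathbb P_g\big(|f_k(m+sg)|\ge\eta\big)\le e^{-\delta_0M}\qquad\text{for all }|m|\le6\sigma\text{ and all }s\in[\sigma\varepsilon/2,\sigma].
$$

*Proof.* Put $s_0=\sigma\varepsilon/4$ and $R=3+\log(8\sqrt e\,\sigma/s_0)$.

**Step 1: replicas.** We claim that there are $Q\ge2$ and $k_0$ such that, for $k\ge k_0$, fixed $|m|\le8\sigma$ and independent $g^1,\dots,g^Q$,
$$
\mathbb P_{W,g}\Big(\Big|\frac1Q\sum_{i=1}^QG_k(m+s_0g^i)\Big|\ge\frac\eta2\Big)\le e^{-RM}. \tag{S.8}
$$
Follow the orbits $h^i$ of the vectors $\phi(m+s_0g^i)$. Apply Lemma A.1 and then Lemma A.2(a,c) to all pairs, with exponent $R+1$. Outside the exceptional events, at every layer all norms are at least $1/A$ and all pairwise cosines are at most $1-\kappa$ in absolute value. Here $A$ and $\kappa>0$ do not depend on $Q$ or $k$.

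Let $\Gamma$ be the $Q\times Q$ matrix of cosines at some layer, and let $\lambda=\|\Gamma\|\ge1$. For a row $\mathsf w$ of the next weight matrix, consider the centered vector $X=(\phi(\mathsf wh^i)/\Phi(|h^i|))_{i\le Q}$. By (1), its covariance is
$$
\Sigma=\sum_{p\text{ odd}}B_p\,\Gamma^{\circ p}B_p,\qquad B_p=\operatorname{diag}\big(\hat\phi_p(|h^i|)\big),\qquad\sum_pB_p^2=I ,
$$
where $\Gamma^{\circ p}$ is the entrywise power. We have $\sum_{i'}\Gamma_{ii'}^2=(\Gamma^2)_{ii}\le\lambda$. Bounding row sums gives $\|\Gamma^{\circ p}\|\le1+(1-\kappa)\lambda$ for $p\ge3$. Also $I-B_1^2\succeq\beta_0I$ for some $\beta_0=\beta_0(A)>0$. Therefore
$$
\|\Sigma\|\le(1-\kappa\beta_0)\lambda+1 .
$$

Let $\hat\Sigma$ be the average of $XX^\top$ over the $M$ rows. The next matrix of cosines is $\hat\Sigma$ rescaled to unit diagonal, so its norm satisfies $\lambda'\le\|\hat\Sigma\|/\min_i\hat\Sigma_{ii}$. Each unit linear functional of $X$ is a $\sigma\sqrt\lambda/\Phi(1)$-Lipschitz function of a standard Gaussian vector. Bernstein's inequality and a $1/4$-net in $\mathbb R^Q$ give
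$$
\mathbb P\big(\|\hat\Sigma-\Sigma\|\ge t\lambda\big)\le2\cdot9^Qe^{-cM\min(t,t^2)}, \tag{S.9}
$$
where $c$ depends only on $\sigma$.

Choose $t_0\in(0,1/2]$ with $\theta:=(1-\kappa\beta_0+t_0)/(1-t_0)<1$. Call the layer *good* if $\|\hat\Sigma-\Sigma\|\le t_0\lambda$ and $\min_i\hat\Sigma_{ii}\ge1-t_0$. In a good layer, $\lambda'\le\theta\lambda+2$.

By (S.9) and (F2), a layer is bad with conditional probability at most $C_Qe^{-c't_0^2M}$, where $c'$ depends only on $\sigma$. So, outside an event of probability $e^{-(R+1)M}$, there are at most $N=\lceil(R+2)/(c't_0^2)\rceil$ bad layers. Next use (S.9) with a large constant $t$, together with $\hat\Sigma_{ii}\ge A^{-2}$. Outside another such event, every layer has $\lambda'\le A_1\lambda$ for a constant $A_1\ge1$.

The constants $\theta,N,A_1$ do not depend on $Q$ or $k$. Initially $\lambda\le Q$, so at the last layer
$$
\Big|\frac1Q\sum_ih^i\Big|^2\le\frac\lambda Q\le A_1^N\Big(\theta^{\,k-1-N}+\frac2{(1-\theta)Q}\Big).
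$$
This is below $\eta^2/4$ for large $Q$ and $k$, which proves (S.8).

**Step 2: uniformity in the center.** Define the random set
$$
\mathcal B=\big\{m:\ |m|\le8\sigma,\ \ \mathbb P_g(|f_k(m+s_0g)|\ge\eta)\ge2e^{-M/Q}\big\}.
$$
If $m\in\mathcal B$, then with $g$-probability at least $e^{-M}$, all $Q$ replicas have outputs of the same sign and of size at least $\eta$. When $|a|\le2$, this implies the event in (S.8). Hence
$$
\mathbb P(m\in\mathcal B,\ |a|\le2)\le e^{-(R-1)M}.
$$
The ball $|m|\le8\sigma$ has Lebesgue measure at most $(8\sigma\sqrt{2\pi e})^M$. By Fubini's theorem and Markov's inequality, w.h.p. the measure of $\mathcal B$ is at most $e^{-(R-2)M}(8\sigma\sqrt{2\pi e})^M$.

On this event, take any $m,s$ as in the statement. In law, $sg=s'g'+s_0g''$ with independent $g',g''$ and $s_0\le s'\le\sigma$. The density of $m+s'g'$ is at most $(\sqrt{2\pi}\,s_0)^{-M}$. By the choice of $R$, this point lies in $\mathcal B$ with probability at most $e^{-M}$. Its norm exceeds $8\sigma$ with probability at most $e^{-M/2}$. Therefore
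$$
\mathbb P_g\big(|f_k(m+sg)|\ge\eta\big)\le e^{-M}+e^{-M/2}+2e^{-M/Q},
$$
and we may take $\delta_0=1/(2Q)$. ∎

## C Proofs of the Main Theorems

### C.1 Proof of Theorem 4.1

Draw $N=\lceil e^M\rceil$ independent standard Gaussian vectors $g^i$. W.h.p. $|u_1|\le2\sigma$ and all $|g^i|\le4$. Let $b$ be the constant of Lemma A.1 for $B=2\sigma$ and $R=3$. Let $A$ be that of Lemma A.2 for $R=3$ and $\nu=\Phi(1)/2$. Put
$$
s=b^{-1}\chi^{-(L-2)/2}e^{A\sqrt L},\qquad h_1^i=\phi(u_1+sg^i).
$$
For large $L$, w.h.p. all $|h_1^i|\ge\nu$. By Lemma A.1 and a union bound, each $h_1^i$ is at distance at least $bs$ from the line through any other. By Lemma A.2(b) and a union bound, their orbits have pairwise distances at least $1/A$ at layer $L-1$.

The readout is independent of these orbits, so (F3) gives $\mathbb E_a\max_i\langle a,h_{L-1}^i\rangle\ge c/A$. Put $y_0=\min(1/2,c/(2A))$. By (F1) and symmetry, w.h.p. the maximum is at least $y_0$ and the minimum is at most $-y_0$.

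The states with $|e_1|\le4s$ and $e_2=\dots=e_{L-1}=0$ form a connected set. Hence $f$ takes every value in $[-y_0,y_0]$ on it. These states have $\mathcal E\le16s^2$, so they are $K_0$-cheap for $K_0=2A+1$ and large $L$. ∎

### C.2 Proof of Theorem 4.2

**Constants.** We choose them in this order.

1. Take $C_*,\varepsilon$ from Proposition B.1.
2. Take $k_0,\delta_0$ from Proposition B.2 for $\varepsilon$ and $\eta/2$. Take $A$ from Lemma A.2 for $R=2C_*+1$ and $\nu=\varepsilon/2$.
3. Let $k\ge\max(k_0,2A/\eta)$, and put
$$
\Lambda=2(4\sigma)^k,\qquad\delta_1=\frac{\eta}{4\sigma\Lambda},\qquad\delta_2=\min(\delta_0,\delta_1^2/8).
$$
4. Choose positive $\delta$ and $c$ with
$$
\delta\le\min\Big(\frac{\delta_2}3,\ \frac{\varepsilon^2}8,\ \frac\eta{16A\Lambda}\Big),\qquad c\log(3/\varepsilon)\le\frac{\delta_2}3 .
$$
5. Take $L$ large enough for Proposition B.1, and so that $r\le\delta$.

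Write $W=W_\ell$. W.h.p. $|a|\le2$ and all square weight matrices have norm at most $3\sigma$. Then $f_k$ is $\Lambda$-Lipschitz. Every $K$-cheap state $v$ has a *representative* $h\in\mathcal S$ within $\delta$ of $\phi(v_{\ell-1})$. Its later activities stay within $\Lambda\delta/2$ of the orbit of $h$, and
$$
|f(v)-f_k(Wh)|\le\Lambda\delta\le\eta/4. \tag{S.10}
$$

**Conditioning.** Fix the seed and all weights except $W$, inside the events above and those of Propositions B.1 and B.2. Then $\mathcal S$ and $f_k$ are deterministic. Append the query $W\phi(v_{\ell-1})$ to the algorithm, so that it makes $T\le cM+1$ queries.

Let $U_t$ and $V_t$ be the spans of the vectors multiplied by $W$ and by $W^\top$ in the first $t$ queries. The answers determine $W-P_{V_t}^\perp WP_{U_t}^\perp$. Given the answers, $P_{V_t}^\perp WP_{U_t}^\perp$ has the law of $P_{V_t}^\perp\tilde WP_{U_t}^\perp$ for a fresh copy $\tilde W$. This follows by induction on $t$, because each query is a linear observation of a Gaussian, chosen from the earlier answers.

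**Claim.** W.h.p., no $h\in\mathcal S$ has both $\operatorname{dist}(h,U_T)\le\varepsilon$ and $|f_k(Wh)|\ge3\eta/4$.

To prove it, let $\tau_h$ be the first $t$ with $\operatorname{dist}(h,U_t)\le\varepsilon$. Since $|h|>\varepsilon$, we have $\tau_h\ge1$. The $t$-th query is determined by the first $t-1$ answers, and hence so is the event $\{\tau_h=t\}$. Given those answers, on this event,
$$
Wh\overset{d}{=}m+s\,P_{V_{t-1}}^\perp g,\qquad s=\sigma\operatorname{dist}(h,U_{t-1})\in(\sigma\varepsilon,\sigma].
$$
The mean $m$ is determined by the answers, and $|m|\le6\sigma$ whenever $\|W\|\le3\sigma$.

Since $\dim V_{t-1}\le\delta_1^2M/4$, (F1) gives $\mathbb P(|P_{V_{t-1}}g|>\delta_1)\le e^{-\delta_1^2M/8}$. Outside this event, replacing $P^\perp_{V_{t-1}}g$ by $g$ changes $f_k$ by at most $\eta/4$. By Proposition B.2, on $\{\tau_h=t,\ |m|\le6\sigma\}$, the conditional probability of $|f_k(Wh)|\ge3\eta/4$ is at most $2e^{-\delta_2M}$.

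Sum over $h$ and $t$, and use Proposition B.1(b). The claim fails with probability at most
$$
\mathbb P(\|W\|>3\sigma)+2e^{-\delta_2M}\,\mathbb E\,\#\{h:\tau_h\le T\}\le o(1)+2e^{-\delta_2M}(3/\varepsilon)^{cM+1}e^{\delta M}=o(1).
$$

**Part 1.** If $v$ is $K$-cheap, its representative $h$ is within $\delta$ of $U_T$. The claim and (S.10) give $|f(v)|<\eta$.

**Part 2.** Let $h'$ represent a $(K,\eta)$-solution $v'$. By (S.10) and the claim, $\operatorname{dist}(h',U_T)>\varepsilon$. The projection of $h'$ on $\mathbb Rh$ has norm at most $1$, so it is within $\delta/\varepsilon\le\varepsilon/2$ of $U_T$. Hence $\operatorname{dist}(h',\mathbb Rh)\ge\varepsilon/2$.

Now drop the conditioning. The matrices $W_\ell,\dots,W_{L-1}$ are independent of $\mathcal S$. So w.h.p. Lemma A.2(a,c) holds for all pairs in $\mathcal S$ with this separation. The squared cosines between the orbits of $h$ and $h'$ then average to at most $A/k\le\eta/2$.

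These orbits have norms at least $1/A$, and the activities of $v$ and $v'$ are within $\Lambda\delta/2$ of them. Each squared cosine therefore changes by at most $4A\Lambda\delta\le\eta/2$. ∎

### C.3 Proof of Theorem 5.1

Keep the constants of Section C.2 except $c$. Fix the seed and the other weights as there. Call $W$ *successful* if $\|W\|\le3\sigma$ and the algorithm outputs a $(K,\eta)$-solution. Suppose that this has probability at least $\pi$, and that the algorithm is $D$-stable with $D=cM$. We derive a contradiction for small $c$.

**A chain of successful instances.** Choose an even $Q$ with $(Q-1)\delta_0/2\ge C_*+2$. Put
$$
n=\Big\lceil\frac{32D}{\varepsilon^2\pi^2}\Big\rceil,\qquad N=Qn,\qquad\vartheta=e^{-1/n}.
$$
Let $W^0,\dots,W^N$ be the stationary Gaussian Markov chain whose consecutive terms have correlation $\vartheta$. Let $E$ be the event that every $W^t$ is successful and every $|\mathcal A(W^t)-\mathcal A(W^{t+1})|\le\varepsilon/4$.

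The Hermite expansion shows that two consecutive terms are both successful with probability at least $\pi^2$. By Markov's inequality, their images under $\mathcal A$ are more than $\varepsilon/4$ apart with probability at most $\pi^2/2$. Let $\mathcal T$ be the transition operator restricted to pairs that are both successful and this close. It is self-adjoint on $L^2$, and $(1,\mathcal T1)\ge\pi^2/2$. Since $N$ is even, Jensen's inequality for its spectral measure gives
$$
\mathbb P(E)=(1,\mathcal T^N1)\ge(\pi^2/2)^N. \tag{S.11}
$$

**A forbidden sequence.** On $E$, take representatives $h^t\in\mathcal S$. They satisfy $|h^t-h^{t+1}|\le\varepsilon/2$ and, by (S.10), $|f_k(W^th^t)|\ge\eta/2$.

Set $t_1=0$ and $U_i=\operatorname{span}(h^{t_1},\dots,h^{t_i})$. For $i<Q$, let $t_{i+1}$ be the first $t>t_i$ such that
$$
t=t_i+n\qquad\text{or}\qquad\operatorname{dist}(h^t,U_i)>\varepsilon/2. \tag{S.12}
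$$
Then $\operatorname{dist}(h^{t_{i+1}},U_i)\le\varepsilon$. By Proposition B.1(a,b), the number of possible sequences $(t_i,h^{t_i})_{i\le Q}$ is at most
$$
n^Q(3/\varepsilon)^{Q^2}e^{C_*M+(Q-1)\delta M}.
$$

Fix one such sequence, so that the $U_i$ are deterministic. Write $h=h^{t_{i+1}}$ and $j=t_{i+1}-t_i$. Given $(W^tP_{U_i})_{t\le t_i}$, the vector $W^{t_{i+1}}h$ has law $\mathcal N(m,s^2I)$ with
$$
m=\vartheta^jW^{t_i}P_{U_i}h,\qquad s^2=\sigma^2\big(|h|^2-\vartheta^{2j}|P_{U_i}h|^2\big).
$$
Either case of (S.12) gives $\sigma\varepsilon/2\le s\le\sigma$. On $E$ we also have $|m|\le3\sigma$.

The conditioning increases with $i$ and determines all earlier products in the sequence. Applying Proposition B.2 successively, the fixed sequence arises on $E$ with probability at most $e^{-(Q-1)\delta_0M}$. Since $\delta\le\delta_0/2$ and $n=O(M)$, a union bound gives $\mathbb P(E)\le e^{-M}$.

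This contradicts (S.11) once $c$ is small enough that $Qn\log(2/\pi^2)<M$. Averaging over the seed and the other weights completes the proof. ∎
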